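# A Short Proof of the Optimality of the Threshold Parameters in Discreteness-Aware Approximate Message Passing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Discreteness-aware approximate message passing (DAMP) selects its thresholds by minimizing a separable function under order constraints. Hayakawa and Hayashi proved that a single backward pass finds the unique minimizer for every alphabet of at least two symbols with positive probabilities. This paper gives a shorter, self-contained proof in the same generality. We take an arbitrary minimizer and shift an interval of its coordinates up or down. This yields two inequalities known from isotonic regression, which determine the outcome of every test in the algorithm. The algorithm therefore reproduces the minimizer, so optimality and uniqueness follow together. No Lagrange multipliers or sufficient optimality conditions are used.**

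***Index Terms*—approximate message passing, discrete-valued vector reconstruction, parameter optimization, isotonic regression.**

## I. Introduction

Many detection problems in digital communications ask for a vector over a finite alphabet from fewer linear measurements than unknowns. Sum-of-absolute-value (SOAV) optimization [1] is a convex relaxation of this task. Hayakawa and Hayashi [2] combined it with approximate message passing (AMP) [3] to obtain discreteness-aware AMP (DAMP). Their condition for exact recovery involves the slope of the state evolution map at the origin, and they choose the thresholds of DAMP to minimize this slope. Their main theorem [2, Theorem 1] states that an explicit algorithm returns the unique minimizer.

The proof in [2, Appendix C], which is the only earlier proof of this theorem known to us, starts from the output of the algorithm. It establishes strict convexity, constructs multipliers, and verifies the Karush-Kuhn-Tucker (KKT) conditions. Most of the effort goes into the sign of the multipliers. That step is an argument by contradiction along a decreasing sequence of indices, and it repeatedly uses a mean value property: the zero of a sum of two increasing functions lies between their zeros.

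Separable minimization under a chain of inequalities has also long been studied as isotonic regression [4]. It can be solved by pooling adjacent violators [5], [6] or by dynamic programming [7]. These recursions differ from that of [2], however, so their correctness would still have to be transferred to it. The work closest to ours is that of Mösching and Dümbgen [8, Proposition 4.2], who extend a result of Dümbgen and Kovac [9]. They characterize the minimizers for a general class of losses by two families of interval inequalities, and their proof also uses the mean value property. Similar inequalities appear in [10, Propositions 3.2 and 3.3].

In this paper, we start from a minimizer instead of the output. The key observation is that the test in the algorithm succeeds exactly where the minimizer has a jump. To see this, we need only the necessity half of the characterization in [8], which we derive directly by a standard first-order perturbation. Neither the inequalities nor the perturbation technique is new. Our contribution is to show that they decide each branch of the algorithm in one line, which removes the whole KKT verification.

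Section II recalls the problem and the algorithm. Section III states the theorem, explains the simplification, and gives an example, and Section IV concludes. The complete proof is in the two appendices.

Throughout, $\phi$ and $\Phi$ are the standard Gaussian density and distribution function. If a function $h$ has exactly one real zero, we denote that zero by $\hat Q(h)$, following [2].

## II. Parameter Optimization for DAMP

This section fixes the objects that appear in the theorem.

### A. Optimization Problem

Let the alphabet have $L\ge2$ symbols with probabilities $p_1,\dots,p_L>0$, and let $\Delta>0$ be the measurement ratio. For thresholds $\boldsymbol Q=(Q_1,\dots,Q_{L+1})$, the objective [2, Eq. (12)] is

$$
D(\boldsymbol Q)=\frac1\Delta\sum_{\ell=1}^{L}p_\ell\,\{g(Q_\ell)+g(-Q_{\ell+1})\}, \tag{1}
$$

where

$$
g(t)=t\phi(t)+(1+t^2)\Phi(t). \tag{2}
$$

The outermost optimal thresholds in [2] are infinite, so we extend $g$ by its limits $g(-\infty)=0$ and $g(\infty)=\infty$. The problem [2, Eq. (13)] is then

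$$
\text{minimize } D(\boldsymbol Q)\quad\text{subject to}\quad -\infty\le Q_1\le\dots\le Q_{L+1}\le\infty. \tag{3}
$$

### B. Algorithm

For $k=2,\dots,L$, define

$$
F_k(Q)=p_{k-1}\{-\phi(Q)+Q(1-\Phi(Q))\}+p_k\{\phi(Q)+Q\Phi(Q)\}. \tag{4}
$$

Each $F_k$ is a continuous increasing bijection of $\mathbb R$ (see Appendix A). The same holds for their sums, so we may set

$$
\rho(a,b)=\hat Q(F_a+\dots+F_b)\qquad(2\le a\le b\le L). \tag{5}
$$

Algorithm 1 is [2, Algorithm 2] in this notation.

---

**Algorithm 1** Parameter optimization of Hayakawa and Hayashi

**Input:** $p_1,\dots,p_L$  **Output:** $\boldsymbol Q^{\rm opt}$

1. $Q^{\rm opt}_{L+1}=\infty$, $\;G_L=F_L$
2. **for** $\ell=L,L-1,\dots,3$ **do**
3. &emsp;**if** $\hat Q(G_\ell)>\max_{2\le j\le\ell-1}\rho(j,\ell-1)$ **then**
4. &emsp;&emsp;$Q^{\rm opt}_\ell=\hat Q(G_\ell)$, $\;G_{\ell-1}=F_{\ell-1}$
5. &emsp;**else**
6. &emsp;&emsp;$Q^{\rm opt}_\ell=Q^{\rm opt}_{\ell-1}$, $\;G_{\ell-1}=F_{\ell-1}+G_\ell$
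7. &emsp;**end if**
8. **end for**
9. $Q^{\rm opt}_2=\hat Q(G_2)$, $\;Q^{\rm opt}_1=-\infty$

---

As in [2], line 6 ties $Q^{\rm opt}_\ell$ to a value that is determined later in the pass.

## III. Analysis of the Algorithm

We now state the result and describe where the proof becomes simpler.

### A. Optimality of the Output

**Theorem 1** ([2, Theorem 1]). *Let $L\ge2$, $\Delta>0$, and $p_1,\dots,p_L>0$. Then problem (3) has exactly one minimizer, and it is the output $\boldsymbol Q^{\rm opt}$ of Algorithm 1.*

*Proof:* The proof is given in Appendix B. ∎

Positivity of the $p_\ell$ is implicit in [2]. It is no restriction, because Algorithm 1 is undefined without it (see Appendix A).

The idea is as follows. Let $\boldsymbol x$ be any minimizer. An interval of coordinates that ends just before a jump of $\boldsymbol x$ can be raised, so its value of $\rho$ is at most its last coordinate. An interval that starts just after a jump can be lowered, so its value of $\rho$ is at least its first coordinate. These two bounds force the test in line 3 to succeed when $x_{\ell-1}<x_\ell$ and to fail when $x_{\ell-1}=x_\ell$. Table I lists what this argument replaces.

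**TABLE I. Comparison of the Two Proofs**

| Task | Proof in [2] (its equation numbers) | Present proof |
|---|---|---|
| Existence | From the KKT point | Compactness |
| Feasibility of the output | Comparison of adjacent blocks, (55) | Not needed |
| Stationarity and slackness | Explicit multipliers, (52)–(54), (57) | Not needed |
| Sign of the multipliers | Mean value lemma and iterated contradiction, (60)–(79) | Not needed |
| Identification of the output | Sufficiency of the KKT conditions | One shift argument and a two-case induction |
| Uniqueness | Positive definite Hessian | Every minimizer equals the output |

### B. Example

**Example 1** (Ternary vector). Let $L=3$, $p_2=p\in(0,1)$, and $p_1=p_3=(1-p)/2$. By (4),

$$
F_a(0)+\dots+F_b(0)=(p_b-p_{a-1})\phi(0),
$$

so $\rho(a,b)$ has the sign of $p_{a-1}-p_b$. The only test is $\rho(3,3)>\rho(2,2)$, and it succeeds exactly when $p>1/3$. In that case the minimizer has a jump, with $Q^{\rm opt}_2<0<Q^{\rm opt}_3$. For $p\le1/3$ we obtain $Q^{\rm opt}_2=Q^{\rm opt}_3=\rho(2,3)=0$, in agreement with [2, Examples 3 and 4].

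## IV. Conclusion

We have given a short proof that the algorithm of [2] finds the unique solution of (3) whenever the symbol probabilities are positive. The proof also explains the test in the algorithm: it detects the jumps of the minimizer.

## Appendix A
## Properties of $g$ and $F_k$

Since $\phi'(t)=-t\phi(t)$, we have

$$
g'(t)=2\{\phi(t)+t\Phi(t)\}=2\int_{-\infty}^{t}\Phi(s)\,\mathrm ds>0. \tag{6}
$$

Thus $g:[-\infty,\infty]\to[0,\infty]$ is continuous and strictly increasing. For $2\le k\le L$, the part of $\Delta D$ that depends on $Q_k$ is $p_kg(Q_k)+p_{k-1}g(-Q_k)$. By (4) and (6),

$$
\Delta\,\frac{\partial D}{\partial Q_k}=p_kg'(Q_k)-p_{k-1}g'(-Q_k)=2F_k(Q_k). \tag{7}
$$

Moreover,

$$
F_k'=p_{k-1}(1-\Phi)+p_k\Phi\ge\min\{p_{k-1},p_k\}>0,
$$

so $F_k$ is an increasing bijection of $\mathbb R$.

If instead $p_{k-1}p_k=0$, then (6) and (7) show that $F_k$ either has no zero or vanishes identically. Algorithm 1 evaluates every $\hat Q(F_k)$, through $G_L=F_L$ and the terms $j=\ell-1$ in line 3. It would therefore be undefined.

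## Appendix B
## Proof of Theorem 1

The function $D$ maps the compact feasible set of (3) continuously into $[0,\infty]$, and $D(\boldsymbol 0)<\infty$. Hence it attains a finite minimum. Let $\boldsymbol x$ be **any** minimizer. It suffices to show that $\boldsymbol Q^{\rm opt}=\boldsymbol x$.

For $2\le k\le L$, both $g(x_k)$ and $g(-x_k)$ occur in (1) with positive weight, so $x_k$ is finite. The two outer coordinates occur only in $g(x_1)$ and $g(-x_{L+1})$, and $g$ is strictly increasing. Therefore

$$
-\infty=x_1<x_2\le\dots\le x_L<x_{L+1}=\infty. \tag{8}
$$

### A. Shift of an Interval

The following inequalities are those of [8, Proposition 4.2], specialized to (3).

**Lemma 1.** *For $2\le a\le b\le L$,*

$$
x_b<x_{b+1}\ \Longrightarrow\ \rho(a,b)\le x_b, \tag{9}
$$

$$
x_{a-1}<x_a\ \Longrightarrow\ \rho(a,b)\ge x_a. \tag{10}
$$

*Proof:* If $x_b<x_{b+1}$, adding a small $\varepsilon>0$ to each of $x_a,\dots,x_b$ preserves feasibility, so it cannot decrease $D$. By (7) and the monotonicity of each $F_k$,

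$$
0\le\sum_{k=a}^bF_k(x_k)\le\sum_{k=a}^bF_k(x_b).
$$

The zero of the increasing function $F_a+\dots+F_b$ is therefore at most $x_b$, which is (9). If $x_{a-1}<x_a$, we may subtract $\varepsilon$ instead. This gives $0\ge\sum_{k=a}^bF_k(x_k)\ge\sum_{k=a}^bF_k(x_a)$, and hence (10). ∎

### B. Branches of the Algorithm

We show by downward induction on $\ell=L,\dots,2$ that

$$
G_\ell=F_\ell+\dots+F_b,\quad\text{where $b$ is the last index with }x_b=x_\ell, \tag{11}
$$

and we identify the assignment made at each step. By (8), we always have $b\le L$, and (11) holds for $\ell=L$. Assume (11) at $\ell$, so that $\hat Q(G_\ell)=\rho(\ell,b)$ and $x_\ell=x_b<x_{b+1}$.

*1) Case $x_{\ell-1}<x_\ell$:* Both (9) and (10) apply to $\rho(\ell,b)$, so $\hat Q(G_\ell)=x_\ell$. The index $\ell=2$ falls in this case by (8), and line 9 then sets $Q^{\rm opt}_2=x_2$. For $\ell\ge3$, (9) gives

$$
\rho(j,\ell-1)\le x_{\ell-1}<x_\ell=\hat Q(G_\ell)\qquad(2\le j\le\ell-1).
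$$

The test succeeds. Line 4 sets $Q^{\rm opt}_\ell=x_\ell$ and $G_{\ell-1}=F_{\ell-1}$, which is (11) at $\ell-1$.

*2) Case $x_{\ell-1}=x_\ell$:* Let $a$ be the first index with $x_a=x_\ell$. Then $2\le a\le\ell-1$ and $x_{a-1}<x_a$, so (9) and (10) give

$$
\hat Q(G_\ell)=\rho(\ell,b)\le x_\ell\le\rho(a,\ell-1).
$$

The test fails. Line 6 sets $Q^{\rm opt}_\ell=Q^{\rm opt}_{\ell-1}$ and $G_{\ell-1}=F_{\ell-1}+\dots+F_b$, which is again (11) at $\ell-1$.

Thus $Q^{\rm opt}_2=x_2$, and each $Q^{\rm opt}_\ell$ with $3\le\ell\le L$ is either set to $x_\ell$ or tied to $Q^{\rm opt}_{\ell-1}$ at an index where $x_\ell=x_{\ell-1}$. The outer coordinates agree by (8). Hence $\boldsymbol Q^{\rm opt}=\boldsymbol x$. Since $\boldsymbol x$ was an arbitrary minimizer, $\boldsymbol Q^{\rm opt}$ is the only one. ∎
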